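\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ERT}{E^{\mathrm{RT}}}

\begin{document}
\title{Optimal Worst-Case Errors Over All Mechanisms for User-Level Differentially Private Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the release of the mean of bounded $d$-dimensional samples under user-level differential privacy (DP), when users contribute different numbers of samples and the data are arbitrary. Rameshwar and Tandon (2025) found the smallest worst-case error attainable by clipping each sample and adding Laplace noise. We remove both restrictions and optimize over \emph{all} private mechanisms. For scalar samples, we determine the optimal error under $\varepsilon$-DP within a factor $\cosh(\varepsilon/2)=1+O(\varepsilon^2)$, for any numbers of contributions. As $d\to\infty$ with $\varepsilon$ bounded, we find its exact leading term under a regularity condition on these numbers; for mechanisms that add data-independent noise, the condition is unnecessary when also $\varepsilon\to0$. Finally, we give one formula that equals the optimal error under $(\varepsilon,\delta)$-DP up to universal constants, for all values of all parameters. Our mechanism has a strictly smaller error than the optimal clipping strategy whenever the latter uses the data, and the gain is exponential for $\varepsilon\gg d$.
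\end{abstract}

\section{Introduction}
This article concerns the accuracy with which a sample mean can be released under user-level differential privacy (DP) \cite{dwork06,levy}, which protects all the samples of a user at once. When a few users contribute many samples, hiding them requires a great deal of noise. The usual remedy is to limit their influence, at the price of a bias, by dropping or clipping samples \cite{amin,liu} or by lowering their weights \cite{epasto}. Optimality results for user-level mean estimation mostly concern population means under a sampling model; see \cite{levy,cummings} and the recent works \cite{kamath,lowy}. Sample means under unequal privacy demands, a related problem, are studied in \cite{chaudhuri}.

The work closest to ours is that of Rameshwar and Tandon \cite{rt}, who allow arbitrary data and measure the worst-case bias plus the expected magnitude of the noise. Their main theorem identifies the best mechanism among those that project each sample onto an annulus and then add Laplace noise. It leaves open how much can be gained from other estimators, other noise distributions, or noise that depends on the data. Results on optimal noise do not settle this question. The staircase mechanisms of Geng and Viswanath \cite{geng} and of Kulesza, Suresh and Wang \cite{kulesza} are optimal for a query of given sensitivity, with sensitivity and error measured in the same norm. Here, sensitivity can be traded for bias, and the terms of the trade depend on every user's number of contributions.

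In this work, we prove lower bounds that hold for every private mechanism, and give a mechanism that improves on the one in \cite{rt}. For scalar samples, the two bounds agree within a factor $\cosh(\varepsilon/2)$. In high dimensions, they agree within a factor $1+o(1)$ under a regularity condition on the numbers of contributions. If the noise is independent of the data and $\varepsilon\to0$, no such condition is needed. We also determine the order of the optimal error under $(\varepsilon,\delta)$-DP in every regime. For equal contributions and small $\varepsilon$, this order follows from standard arguments \cite{hardt,acharya}. The sharp constant in high dimensions comes from a volume argument in which the coordinates of the error are pushed away from their own median.

\section{Notation and Preliminaries}
\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$, and $\|\cdot\|$ is always the $\ell_1$-norm. The positive and negative parts $z_+$ and $z_-$ of a vector are taken coordinatewise, and $e_1,e_2,\ldots$ are the standard basis vectors. The projection of a real number onto $[a,b]$ is $\Pi_{[a,b]}$, and $\mathrm{Lap}(s)$ has density proportional to $e^{-|z|/s}$. In a dimension given by the context, we put
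\[
\Delta_U:=\{x\ge0:\|x\|\le U\},\qquad \K:=\Delta_1-\Delta_1=\{z:\|z_+\|\le1,\ \|z_-\|\le1\}.
\]
The set $\K_0:=\{z\in\K:\sum_iz_i=0\}$ is the convex hull of the vectors $e_i-e_j$.

\subsection{Problem Formulation}
Our model is that of \cite{rt}.\footnote{We refer to the version of \cite{rt} in which the samples lie in $\Delta_U$ and the cases $d=1$ and $d\ge2$ are treated separately.} User $\ell\in[L]$ contributes $m_\ell$ samples from $\Delta_U\subset\R^d$, where $U$ and $m_1\ge\cdots\ge m_L\ge1$ are public. If $Ux_\ell$ is the average of the samples of user $\ell$, then $x_\ell\in\Delta_1$, and the sample mean of the dataset $\D$ is
\[
f(\D)=\sum_{\ell\le L}w_\ell x_\ell,\qquad w_\ell:=\frac{Um_\ell}{\sum_{\ell'\le L}m_{\ell'}}.
\]
We say that a user \emph{holds} $x$ if all of its samples equal $Ux$. We set $w_\ell=0$ for $\ell>L$; such indices stand for fictitious users, whom a mechanism ignores.

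Our results are expressed through the total weight of the $t$ heaviest users,
\[
W(t):=\int_0^tw_{\lceil s\rceil}\,ds,\qquad t\ge0.
\]
This function is concave and non-decreasing with $W(0)=0$, so $W(ct)\ge\min\{c,1\}W(t)$ for $c>0$. Integrating $w_{\lceil s\rceil}\le(w_{\lceil s\rceil}-T)_++T$ gives, for $t>0$ and $T\ge0$,
\begin{equation}\label{eq:dual}
W(t)\le\sum_\ell(w_\ell-T)_++tT,\qquad\text{with equality at }T=w_{\lceil t\rceil}.
\end{equation}

\subsection{Differential Privacy}
Two datasets are neighbours if they differ only in the samples of one user.
\begin{definition}
Let $\varepsilon\ge0$ and $\delta\in[0,1)$. A mechanism $M$ with values in $\R^d$ is user-level $(\varepsilon,\delta)$-DP if $\Pr[M(\D)\in S]\le e^\varepsilon\Pr[M(\D')\in S]+\delta$ for all neighbours $\D,\D'$ and all measurable $S$. When $\delta=0$, we call it $\varepsilon$-DP.
\end{definition}
Integration over level sets shows that, for every measurable $\phi$ with values in $[0,a]$,
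\begin{equation}\label{eq:dp}
\E\phi(M(\D))\le e^\varepsilon\,\E\phi(M(\D'))+\delta a.
\end{equation}
We call two random vectors \emph{$\varepsilon$-close} if the law of each is at most $e^\varepsilon$ times the law of the other.

\subsection{The Worst-Case Error Metrics}
Any mechanism with finite means is the sum of the estimator $\overline f(\D):=\E M(\D)$ and a zero-mean noise. We call the mechanism \emph{additive} if the law of this noise does not depend on $\D$. Define
\[
E_M:=\beta(M)+\eta(M),\qquad\beta(M):=\sup_\D\|f(\D)-\overline f(\D)\|,\qquad\eta(M):=\sup_\D\E\|M(\D)-\overline f(\D)\|.
\]
For the mechanisms of \cite{rt}, this is exactly the metric used there. We also consider the worst-case expected error
\[
R_M:=\sup_\D\E\|M(\D)-f(\D)\|.
\]
The triangle inequality and Jensen's inequality give $R_M\le E_M\le3R_M$. We write $E^\star$ and $R^\star$ for the infima of $E_M$ and $R_M$ over \emph{all} user-level $(\varepsilon,\delta)$-DP mechanisms.

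Let $r_1:=1/2$, and $r_d:=1$ for $d\ge2$. By \eqref{eq:dual}, the main theorem of \cite[Thm.~III.1]{rt} says that the smallest $E_M$ attainable by per-sample clipping, with Laplace noise calibrated to the sensitivity, is
\[
\ERT:=r_d\,W(2d/\varepsilon).
\]

\section{Worst-Case Errors of General Mechanisms}
\subsection{On Bounding Strategies and Noise}
We begin with a mechanism. For $\varepsilon>0$, let
\[
\kappa(\varepsilon):=\frac1{e^{\varepsilon/(d+1)}-1},\qquad
\sigma:=\begin{cases}\dfrac1{2\sinh(\varepsilon/2)},&d=1,\\[2ex]
\dfrac{2d^2}{(d+1)^2}\min\Big\{\dfrac{d+1}{\varepsilon},\,2\kappa(\varepsilon)\Big\},&d\ge2.\end{cases}
\]
\begin{proposition}\label{prop:upper}
There is an additive $\varepsilon$-DP mechanism $M$ with $E_M\le r_dW(\sigma/r_d)\le\min\{\ERT,\,4W(\kappa(\varepsilon))\}$.
\end{proposition}
The mechanism caps the weights of the users, as in \cite{epasto}. It then adds staircase noise \cite{geng,kulesza} whose shape is the set of possible changes of the estimator, as recommended in \cite{hardt,awan}. The following lemma is proved in the appendix.
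\begin{lemma}\label{lem:noise}
There is a random vector $Z$ in $\R^d$ with $\E\|Z\|\le\sigma$, whose density $p$ is symmetric and obeys $p(z+s)\ge e^{-\varepsilon}p(z)$ for all $z\in\R^d$ and $s\in\K$.
\end{lemma}
\begin{proof}[Proof of Proposition \ref{prop:upper}]
Let $c=1/2$ if $d=1$, and let $c$ be the origin otherwise, so that $\|x-c\|\le r_d$ on $\Delta_1$. With $T=w_{\lceil\sigma/r_d\rceil}$, release $\overline f_T(\D)+TZ$, where
\begin{equation}\label{eq:est}
\overline f_T(\D):=\sum_\ell\big(w_\ell c+\min\{w_\ell,T\}(x_\ell-c)\big).
\end{equation}
Changing one user moves $\overline f_T$ by a vector in $T\K$, so the release is $\varepsilon$-DP. Its error is at most $r_d\sum_\ell(w_\ell-T)_++\sigma T$, which equals $r_dW(\sigma/r_d)$ by \eqref{eq:dual}. The second inequality holds because $\sigma/r_d<2d/\varepsilon$ and $\sigma/r_d\le4\kappa(\varepsilon)$.
\end{proof}
Since $W$ is strictly increasing on $[0,L]$, this error is strictly below $\ERT$ whenever $2d/\varepsilon\le L$. In the remaining case, the mechanism of \cite{rt} releases a constant.

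\subsection{On the Optimal Worst-Case Error}
Our main results are the next two theorems. Both hold for every $L$ and every collection $\{m_\ell\}$. The first concerns sharp constants.
\begin{theorem}\label{thm:sharp}
Let $\delta=0$, $\varepsilon>0$ and $k:=2d/\varepsilon$.
\begin{enumerate}
\item[(a)] If $d=1$, then
\[
\frac12W\Big(\frac2{\sinh\varepsilon}\Big)\le E^\star\le\frac12W\Big(\frac1{\sinh(\varepsilon/2)}\Big).
\]
\item[(b)] For all $\xi\in(0,1)$ and $\varepsilon_0>0$, there is $C=C(\xi,\varepsilon_0)\ge2$ such that, if $d\ge C$ and $\varepsilon\le\varepsilon_0$, then
\[
(1-\xi)\big(W(k/C)+kw_{\lceil Ck\rceil}\big)\le R^\star\le E^\star\le W(k)\le W(k/C)+kw_{\lceil k/C\rceil}.
\]
\item[(c)] For all $\xi\in(0,1)$, there is $C=C(\xi)\ge2$ such that, if $d\ge C$ and $\varepsilon\le1/C$, then every additive $\varepsilon$-DP mechanism has $E_M\ge(1-\xi)W(k)$.
\end{enumerate}
\end{theorem}
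The second covers all dimensions and all privacy parameters.
\begin{theorem}\label{thm:order}
For all $d\ge1$, $\varepsilon\ge0$ and $\delta\in[0,1)$ with $\varepsilon+\delta>0$,
\[
\frac1{32}\le\frac{R^\star}{(1-\delta)\,W\big(\kappa(\varepsilon+\delta)\big)}\le4e^\delta<11.
\]
\end{theorem}
We make three remarks. First, the two sides of Theorem \ref{thm:sharp}(a) differ by a factor of at most $\cosh(\varepsilon/2)$, by concavity of $W$. Likewise, $\ERT\le(\sinh\varepsilon/\varepsilon)E^\star$ when $d=1$.

Second, consider a sequence of instances with $d\to\infty$ and $\varepsilon$ bounded, such that
\begin{equation}\label{eq:flat}
k\big(w_{\lceil k/C\rceil}-w_{\lceil Ck\rceil}\big)=o(W(k))\qquad\text{for every fixed }C\ge2.
\end{equation}
Theorem \ref{thm:sharp}(b) then gives the exact leading term over all mechanisms, in both metrics:
\[
R^\star\sim E^\star\sim W(2d/\varepsilon).
\]
Condition \eqref{eq:flat} holds for the geometric collections of \cite{rt}, of any size. Indeed, they satisfy $w_1/\ell\le w_\ell\le2w_1/\ell$ for $\ell\le L$, so the left side is at most $2Cw_1$. It vanishes unless $L\ge k/C$, in which case $W(k)\ge w_1\ln(k/C)$. The condition also holds if $L/k\to\infty$ and all but the $o(k)$ heaviest users contribute equally, as in the extreme-valued collections of \cite{rt}.

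Third, Theorem \ref{thm:order} shows that, under $\varepsilon$-DP, the error $\ERT$ has the optimal order for all $\varepsilon\le d+1$. For $\varepsilon\ge2d$, it equals $2r_ddw_1/\varepsilon$, whereas the optimal order is $w_1e^{-\varepsilon/(d+1)}$.

\subsection{On Arbitrary Estimators and Scalar Samples}
Theorem \ref{thm:sharp}(a) rests on two lemmas. The sensitivity of a function $g$ is the supremum of $\|g(\D)-g(\D')\|$ over neighbours.
\begin{lemma}\label{lem:bias}
If $g$ has sensitivity at most $2r_dT$, then $\sup_\D\|f(\D)-g(\D)\|\ge r_d\sum_\ell(w_\ell-T)_+$.
\end{lemma}
\begin{proof}
Choose $x,x'\in\Delta_1$ with $\|x-x'\|=2r_d$, and let $n$ be the number of users with $w_\ell>T$. When these users switch from holding $x$ to holding $x'$, the mean $f$ moves by $2r_dW(n)$, while $g$ moves by at most $2r_dnT$. On one of the two datasets, the bias is therefore at least $r_d(W(n)-nT)$.
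\end{proof}
Laplace noise calibrated to sensitivity $2r_dT$ has expected norm $2r_ddT/\varepsilon$. Lemma \ref{lem:bias} and \eqref{eq:dual} thus already show that, with this noise, $\ERT$ is the exact optimum over all estimators, in every dimension.

To handle arbitrary noise, we bound the sensitivity of the mean of a mechanism by the spread of its output. This idea is used with variances in \cite{nikolov}; we need a version for absolute deviations.
\begin{lemma}\label{lem:shift}
If $Y$ and $Y'$ are $\varepsilon$-close integrable real random variables, then $|\E Y'-\E Y|\le\sinh\varepsilon\cdot\E|Y-\E Y|$.
\end{lemma}
\begin{proof}
Let $\mu=\E Y$. Both $\E(Y-\mu)_+$ and $\E(Y-\mu)_-$ equal $a:=\frac12\E|Y-\mu|$. Hence both $\E(Y'-\mu)_+$ and $\E(Y'-\mu)_-$ lie in $[e^{-\varepsilon}a,e^\varepsilon a]$. Their difference is $\E Y'-\mu$.
\end{proof}
\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
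The upper bound is Proposition \ref{prop:upper}. Let $M$ be $\varepsilon$-DP with $E_M<\infty$, and put $T=\eta(M)\sinh\varepsilon$. By Lemma \ref{lem:shift}, $\overline f$ has sensitivity at most $T$. Lemma \ref{lem:bias} and \eqref{eq:dual} give
\[
E_M\ge\frac12\sum_\ell(w_\ell-T)_++\frac T{\sinh\varepsilon}\ge\frac12W\Big(\frac2{\sinh\varepsilon}\Big).\qedhere
\]
\end{proof}

\subsection{On the Order of the Optimal Error}
We now split the problem into smaller ones, in the manner of Assouad's method (see \cite{acharya}). For a dimension $b$ and non-negative weights $v=(v_1,\ldots,v_n)$, let
\[
B_b(v):=\sup_\pi\inf_M\E\Big\|M(X)-\sum_{\ell\le n}v_\ell X_\ell\Big\|.
\]
Here $\pi$ is the law of a list $X=(X_1,\ldots,X_n)$ of points of $\Delta_1\subset\R^b$, and $M$ ranges over mechanisms that are $(\varepsilon,\delta)$-DP under replacement of one entry. Note that $B_b(cv)=cB_b(v)$ for $c\ge0$.
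\begin{lemma}\label{lem:sum}
Let $G_1,\ldots,G_J$ be disjoint finite sets of users, let $b_1+\cdots+b_J\le d$, and let $0\le v_\ell\le w_\ell$. Then $R^\star\ge\sum_{j\le J}B_{b_j}\big((v_\ell)_{\ell\in G_j}\big)$.
\end{lemma}
\begin{proof}
Give each $G_j$ its own block of $b_j$ coordinates. Draw the lists $(X_\ell)_{\ell\in G_j}$ independently from arbitrary laws $\pi_j$. Let user $\ell\in G_j\cap[L]$ hold $(v_\ell/w_\ell)X_\ell$, placed in block $j$, and let all other users hold $0$. Block $j$ of $f$ is then $\sum_{\ell\in G_j}v_\ell X_\ell$. Given the other lists, block $j$ of the output is an $(\varepsilon,\delta)$-DP function of the $j$th list. Since the $\ell_1$-error adds over blocks, taking expectations and optimizing each $\pi_j$ proves the claim.
\end{proof}
The next two lemmas treat many users in one coordinate, and one user in many coordinates.
\begin{lemma}\label{lem:chain}
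If $v$ consists of $n$ weights with sum $V$, then $B_1(v)\ge V(1-n\delta)/(2+n(e^\varepsilon-1))$.
\end{lemma}
\begin{proof}
We may project the output onto $[0,V]$. For $0\le j\le n$, consider the list whose first $j$ entries are $1$ and whose other entries are $0$. Let $f_j$ be its weighted sum, $Y_j$ the output, and $\rho_j=\E|Y_j-f_j|$. By \eqref{eq:dp}, for $j<n$,
\begin{align*}
\E(Y_{j+1}-f_j)_+&\le e^\varepsilon\,\E(Y_j-f_j)_++\delta(V-f_j),\\
\E(Y_{j+1}-f_j)_-&\ge e^{-\varepsilon}\,\E(Y_j-f_j)_--\delta f_j.
\end{align*}
Subtracting, and using $1-e^{-\varepsilon}\le e^\varepsilon-1$, we get $\E Y_{j+1}-\E Y_j\le(e^\varepsilon-1)\rho_j+\delta V$. Since $\E Y_n-\E Y_0\ge V-\rho_0-\rho_n$, summation gives
\[
V(1-n\delta)\le\rho_0+\rho_n+(e^\varepsilon-1)\sum_{j<n}\rho_j.
\]
Take $\pi$ proportional to the coefficients of the $\rho_j$ on the right.
\end{proof}
\begin{lemma}\label{lem:single}
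For a single weight $v$, we have $B_b(v)\ge v(1-\delta)e^{-\varepsilon/(b+1)}/8$.
\end{lemma}
\begin{proof}
Assume $v=1$, and set $\theta=e^{-\varepsilon/(b+1)}/4$. Let $X,X'$ be independent and uniform on $\Delta_1$. Put $\rho(x)=\E\|M(x)-x\|$ and $\overline\rho=\E\rho(X)$. Comparing volumes gives $\Pr[\|X-y\|\le u]\le(2u)^b$ for all $y\in\R^b$ and $u\ge0$. Hence
\begin{equation}\label{eq:vol}
\E(\theta-\|X-y\|)_+\le\int_0^\theta(2u)^b\,du\le\frac{e^{-\varepsilon}}{16},\qquad
\E(\|X'-y\|-\theta)_+\ge\int_{1/4}^{1/2}(1-2u)\,du=\frac1{16}.
\end{equation}
For any $x,x'\in\Delta_1$, inequality \eqref{eq:dp} with $\phi(y)=(\theta-\|y-x\|)_+$ yields
\[
\big(\theta(1-\delta)-\rho(x)\big)_+\le e^\varepsilon\,\E(\theta-\|M(x')-x\|)_+.
\]
If $\|M(x')-x\|<\theta$, then $(\|x-x'\|-\theta)_+\le\|M(x')-x'\|$. Therefore
\[
\big(\theta(1-\delta)-\rho(x)\big)_+(\|x-x'\|-\theta)_+\le e^\varepsilon\,\E\big[(\theta-\|M(x')-x\|)_+\|M(x')-x'\|\big].
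\]
Substitute $(X,X')$ for $(x,x')$ and take expectations, first over $X'$ on the left and first over $X$ on the right. By \eqref{eq:vol}, we obtain $(\theta(1-\delta)-\overline\rho)/16\le\overline\rho/16$, that is, $\overline\rho\ge\theta(1-\delta)/2$.
\end{proof}
\begin{proof}[Proof of Theorem \ref{thm:order}]
Write $\overline\varepsilon=\varepsilon+\delta$, $\kappa=\kappa(\overline\varepsilon)$ and $q=e^{-\overline\varepsilon/(d+1)}=\kappa/(1+\kappa)$.

For the upper bound, Proposition \ref{prop:upper} provides an $\overline\varepsilon$-DP mechanism with error at most $4W(\kappa)$. This mechanism is $(\varepsilon,1-e^{-\delta})$-DP, since probabilities with $P\le e^{\varepsilon+\delta}P'$ satisfy $P-e^\varepsilon P'\le(1-e^{-\delta})P$. Run it with probability $\lambda=(1-\delta)e^\delta\le1$, and release $f$ otherwise. The result is $(\varepsilon,\delta)$-DP, because $\lambda(1-e^{-\delta})+1-\lambda=\delta$. Its expected error is at most $4\lambda W(\kappa)$.

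For the lower bound, suppose first that $\kappa\le d$. Let $n=\lceil\kappa\rceil$ and $b=\lfloor d/n\rfloor\ge1$, so that $n(b+1)\ge d+1$. Give each of the first $n$ users a block of $b$ coordinates. Lemmas \ref{lem:sum} and \ref{lem:single} show that $R^\star\ge(1-\delta)q^nW(n)/8$. If $\kappa\le1$, then $q^nW(n)=W(\kappa)/(1+\kappa)\ge W(\kappa)/2$. If $\kappa>1$, then $q^n\ge(1+1/\kappa)^{-(\kappa+1)}\ge1/4$ and $W(n)\ge W(\kappa)$. In both cases the bound follows.

Suppose now that $\kappa>d$. Then $e^{\overline\varepsilon}\le(1+1/d)^{d+1}\le4$. Applying Lemmas \ref{lem:sum} and \ref{lem:chain} to the first $dn$ users, in $d$ groups of size $n$, we get
\begin{equation}\label{eq:groups}
R^\star\ge\frac{1-n\delta}{2+n(e^\varepsilon-1)}\,W(dn),
\end{equation}
which holds for all parameters and every integer $n\ge1$. As $\kappa\le2d/\overline\varepsilon$, we also have $W(dn)\ge\min\{1,n\overline\varepsilon/2\}W(\kappa)$. If $\overline\varepsilon\ge1/3$, the choice $n=1$ gives $R^\star\ge(1-\delta)W(\kappa)/30$. Otherwise, choose $n$ with $u:=n\overline\varepsilon\in[1/3,2/3]$. Then $n(e^\varepsilon-1)\le e^u-1\le1$, and so $R^\star\ge u(1-u)W(\kappa)/6\ge W(\kappa)/27$.
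\end{proof}
The constants are much better when $\delta=0$ and $\varepsilon\le1$. Taking $n=\lceil2/\varepsilon\rceil$ in \eqref{eq:groups}, and using $e^\varepsilon-1\le\varepsilon(1+\varepsilon)$, gives $\ERT\le4r_d(1+\varepsilon)R^\star$ in every dimension.

\subsection{On Sharp Constants in High Dimensions}
From here on, $\delta=0$. We need three more lemmas. The first supplies the constant $2$ in $2d/\varepsilon$. A user can raise some coordinates by a total of one unit while lowering others by the same amount. To exploit both changes fully, we split the coordinates of the error at their median.
\begin{lemma}\label{lem:median}
Let $b\ge5$ be odd and let $h,\alpha>0$. Suppose that $Z$ has a density $p$ on $\R^b$ with $p(z+s)\ge e^{-\alpha}p(z)$ for all $z\in\R^b$ and $s\in h\K_0$. Then
\[
\E\|Z\|\ge h\Big(\frac{2(b-3)}\alpha-1\Big).
\]
\end{lemma}
\begin{proof}
Assume $\E\|Z\|<\infty$, and write $b=2n+1$. Up to a null set, $\R^b$ is the disjoint union of the open cones
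\[
\{z:z_i>z_c>z_j\text{ for all }i\in I,\ j\in I'\},
\]
indexed by the ordered partitions $(I,\{c\},I')$ of $[b]$ with $|I|=|I'|=n$. On one such cone, use the linear coordinates $z_c\in\R$ and
\[
u=(z_i-z_c)_{i\in I}\in(0,\infty)^n,\qquad u'=(z_c-z_j)_{j\in I'}\in(0,\infty)^n.
\]
Because $|I|=|I'|$, we have $\|u\|+\|u'\|=\sum_{i\in I}z_i-\sum_{j\in I'}z_j\le\|z\|$. Define
\[
\Psi(z_c,u,u')=\Big(z_c,\ \Big(1+\frac h{\|u\|}\Big)u,\ \Big(1+\frac h{\|u'\|}\Big)u'\Big).
\]
This map is smooth and injective, and it sends each cone into itself. It raises the coordinates in $I$ by a total of $h$ and lowers those in $I'$ by a total of $h$, so $\Psi(z)-z\in h\K_0$.

The derivative of $u\mapsto(1+h/\|u\|)u$ has eigenvalue $1$ in the direction $u$, and eigenvalue $1+h/\|u\|$ on the vectors with zero sum. By convexity of $t\mapsto\ln(1+h/t)$,
\[
\det\Psi'(z)=\Big(1+\frac h{\|u\|}\Big)^{n-1}\Big(1+\frac h{\|u'\|}\Big)^{n-1}\ge\Big(1+\frac{2h}{\|z\|}\Big)^{b-3}.
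\]
A change of variables on each cone, followed by Jensen's inequality, gives
\[
1\ge\int p(\Psi(z))\det\Psi'(z)\,dz\ge e^{-\alpha}\,\E\Big(1+\frac{2h}{\|Z\|}\Big)^{b-3}\ge e^{-\alpha}\Big(1+\frac{2h}{\E\|Z\|}\Big)^{b-3}.
\]
Thus $\E\|Z\|\ge2h/(e^{\alpha/(b-3)}-1)$. It remains to use $1/(e^t-1)\ge1/t-1/2$ for $t>0$.
\end{proof}
The second lemma transfers this bound to arbitrary mechanisms with finitely many users. Averaging over translations to obtain a single noise distribution is a familiar step (cf.\ \cite{geng}); we carry it out with an explicit prior.
\begin{lemma}\label{lem:light}
For every odd $b\ge5$, there is an integer $N_b$ with the following property. For every $\varepsilon>0$, if $v$ consists of $N_b\lceil1/\varepsilon\rceil$ weights equal to $T$, then $B_b(v)\ge T(2b-15-3\varepsilon)/\varepsilon$.
\end{lemma}
\begin{proof}
Assume $T=1$, and suppose first that $\varepsilon\ge1$. Let $\Lambda=b^{-2}\mathbb Z^b$ and $\mathcal X=\Lambda\cap\Delta_1$. Write $\lfloor z\rfloor_\Lambda$ for the result of rounding every coordinate of $z$ down to a multiple of $b^{-2}$.

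For a positive integer $H$, draw independent integers $(n_x)_{x\in\mathcal X}$ with $\Pr[n_x=j]\propto e^{-|j-H|/b}$, $j\in\mathbb Z$. Fix $H$, depending only on $b$, so large that $\sum_x\E|n_x-\Pi_{[0,2H]}(n_x)|\le1$, and set $N_b=2H|\mathcal X|$. Form the list $X$ by taking $\Pi_{[0,2H]}(n_x)$ copies of each $x\in\mathcal X$, padding with zeros to length $N_b$, and ordering the entries uniformly at random. Let $M$ be $\varepsilon$-DP, let $\rho$ be its expected error under this prior, and put
\[
Z_0=\sum_{x\in\mathcal X}n_xx-\lfloor M(X)\rfloor_\Lambda\in\Lambda.
\]
Fix distinct $x,x'\in\mathcal X$. Increasing $n_x$ by one and decreasing $n_{x'}$ by one is a bijection of $\mathbb Z^{\mathcal X}$. It multiplies probabilities by at least $e^{-2/b}$, and it adds $x-x'$ to the sum defining $Z_0$. It also replaces at most one element of the padded multiset, so the two random lists can be coupled to differ in at most one entry. Summing over $\mathbb Z^{\mathcal X}$, we conclude that
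\begin{equation}\label{eq:lattice}
\Pr[Z_0=z+x-x']\ge e^{-\varepsilon-2/b}\Pr[Z_0=z],\qquad z\in\Lambda,\ x,x'\in\mathcal X.
\end{equation}

Let $Z$ be $Z_0$ plus an independent uniform point of $[0,b^{-2})^b$. Its density at $z$ is proportional to $\Pr[Z_0=\lfloor z\rfloor_\Lambda]$. For $s\in(1-1/b)\K_0$, each coordinate of $t=\lfloor z+s\rfloor_\Lambda-\lfloor z\rfloor_\Lambda$ is within $b^{-2}$ of the corresponding coordinate of $s$. Hence $\|t_+\|,\|t_-\|\le1$, that is, $t_+,t_-\in\mathcal X$. By \eqref{eq:lattice}, Lemma \ref{lem:median} applies with $h=1-1/b$ and $\alpha=\varepsilon(1+2/b)$, and gives
\[
\E\|Z\|\ge\frac{2(b-1)(b-3)}{(b+2)\varepsilon}-1\ge\frac{2(b-6)}\varepsilon-1.
\]
On the other hand, $\E\|Z\|\le\rho+2$: projecting the counts contributes at most $1$ in expectation, while the rounding and the uniform point contribute at most $1/b$ each. Thus $\rho\ge2(b-6)/\varepsilon-3$.

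For general $\varepsilon$, let $a=\lceil1/\varepsilon\rceil$, and form $N_b$ teams of $a$ entries that share a common value. Each team acts as one entry of weight $a$, with privacy parameter $a\varepsilon\ge1$. The preceding bound gives $B_b(v)\ge2(b-6)/\varepsilon-3a$, and $a\le1+1/\varepsilon$.
\end{proof}
The third lemma says that almost nothing can be learned about a few users in many coordinates. Its proof is a standard correlation argument (cf.\ \cite{steinke}).
\begin{lemma}\label{lem:heavy}
If $v$ consists of $n$ weights with sum $V$, then $B_{2\nu}(v)\ge V(1-\sqrt{2n\varepsilon/\nu})$ for every integer $\nu\ge1$.
\end{lemma}
\begin{proof}
Assume $V=1$, and let $s$ be uniform on $\{-1,1\}^\nu$. Let all $n$ entries equal the vector whose $i$th pair of coordinates is $(1/\nu,0)$ if $s_i=1$, and $(0,1/\nu)$ otherwise. From the output $M$, form $y_i=\Pi_{[-1,1]}(\nu(M_{2i-1}-M_{2i}))$. The error on the $i$th pair is at least $|y_i-s_i|/\nu=(1-s_iy_i)/\nu$, so the total error is at least $1-\langle s,y\rangle/\nu$.

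Let $y'$ be formed in the same way from the all-zero list, independently of $s$. Changing the $n$ entries one at a time, we get, for $\lambda>0$,
\[
e^{\lambda\E\langle s,y\rangle}\le\E e^{\lambda\langle s,y\rangle}\le e^{n\varepsilon}\,\E e^{\lambda\langle s,y'\rangle}\le e^{n\varepsilon+\lambda^2\nu/2}.
\]
The choice $\lambda=\sqrt{2n\varepsilon/\nu}$ gives $\E\langle s,y\rangle\le\sqrt{2n\varepsilon\nu}$.
\end{proof}
We can now complete the proof of Theorem \ref{thm:sharp}. In part (b), the heaviest users are placed in a small fraction of the coordinates, and lighter users fill the rest.
\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
The upper bounds follow from Proposition \ref{prop:upper} and the monotonicity of the weights. For the lower bound, fix an odd $b\ge5$ with $15+3\varepsilon_0\le2b\xi/3$, and set
\[
n=\lceil k/C\rceil,\qquad\nu=\lceil\xi d/6\rceil,\qquad J=\lfloor(d-2\nu)/b\rfloor.
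\]
If $C$ is large enough in terms of $\xi$ and $\varepsilon_0$, then for all $d\ge C$ and $\varepsilon\le\varepsilon_0$ we have $k\ge1$ and
\begin{gather*}
\frac{2n\varepsilon}\nu\le\frac{12(2+\varepsilon_0)}{\xi C}\le\xi^2,\qquad Jb\ge\Big(1-\frac\xi3\Big)d-2-b\ge\Big(1-\frac{2\xi}3\Big)d,\\
n+JN_b\lceil1/\varepsilon\rceil\le2k+N_b(1+\varepsilon_0)k\le Ck.
\end{gather*}
Apply Lemma \ref{lem:sum} as follows. The first $n$ users receive $2\nu$ coordinates. By Lemma \ref{lem:heavy}, they contribute at least $(1-\xi)W(k/C)$. The next $JN_b\lceil1/\varepsilon\rceil$ users have weights at least $T:=w_{\lceil Ck\rceil}$. Set $v_\ell=T$ for them, and divide them into $J$ equal groups with $b$ coordinates each. By Lemma \ref{lem:light}, these groups contribute at least $JT(1-\xi/3)\,2b/\varepsilon\ge(1-\xi)kT$.
\end{proof}
\begin{proof}[Proof of Theorem \ref{thm:sharp}(c)]
Write $M=\overline f+Z$, $\beta=\beta(M)$ and $n=\lceil k\rceil$. We may assume that $\beta<W(n)$. Let $u_i$ be the value of $\overline f$ when the first $n$ users hold $e_i$ and all others hold $0$. Let $A$ be the matrix with columns $u_i/n$. Since $\|u_i-W(n)e_i\|\le\beta$,
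\begin{equation}\label{eq:matrix}
\|Ax\|\ge\frac{W(n)-\beta}n\,\|x\|,\qquad x\in\R^d.
\end{equation}
In particular, $A$ is invertible. We will show that $Z'=A^{-1}Z$ satisfies $\E\|Z'\|\ge(1-\xi)n$.

Call a shift $s$ \emph{admissible} for a random vector $Y$ if $Y$ and $Y+s$ are $\varepsilon$-close. Changing users one at a time shows that $u_i-u_j$ is a sum of $n$ shifts admissible for $Z$. Hence $e_i-e_j$ is an average of shifts admissible for $Z'$. Fix an odd $b\ge5$, and let $Y$ consist of any $b$ coordinates of $Z'$. Projecting onto these coordinates, we see that $\K_0\subset\R^b$ lies in the convex hull of the shifts admissible for $Y$.

We claim that $\E\|Y\|\ge(2b-9)/\varepsilon$ if $\varepsilon\le1$ is small enough in terms of $b$. We may suppose that $\E\|Y\|\le2b/\varepsilon$. As $Y$ has mean zero, Lemma \ref{lem:shift}, applied to each coordinate, shows that every admissible shift has norm at most $2b\sinh\varepsilon/\varepsilon\le3b$. By Carath\'eodory's theorem, every $s\in\varepsilon^{-1}\K_0$ is a combination of $b+1$ admissible shifts, with non-negative coefficients that sum to $1/\varepsilon$. Rounding these coefficients down gives $s=s'+s''$, where $Y$ and $Y+s'$ are $1$-close and $\|s''\|\le3b(b+1)$.

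Now add independent $\mathrm{Lap}(1/(b\varepsilon))$ noise to each coordinate of $Y$. This increases the expected norm by at most $1/\varepsilon$. The resulting density $p$ obeys $p(z+s')\ge e^{-1}p(z)$ and $p(z+s'')\ge e^{-b\varepsilon\|s''\|}p(z)$ for all $z$. Lemma \ref{lem:median}, with $h=1/\varepsilon$, therefore gives
\[
\E\|Y\|+\frac1\varepsilon\ge\frac1\varepsilon\Big(\frac{2(b-3)}{1+3b^2(b+1)\varepsilon}-1\Big).
\]
The right side is at least $(2b-8)/\varepsilon$ for small $\varepsilon$, which proves the claim.

Summing over disjoint blocks yields $\E\|Z'\|\ge\lfloor d/b\rfloor(2b-9)/\varepsilon$. This is at least $(1-\xi)n$ once $b$, and then $C$, are chosen large enough in terms of $\xi$. By \eqref{eq:matrix}, $E_M\ge\beta+(1-\xi)(W(n)-\beta)\ge(1-\xi)W(k)$.
\end{proof}
Finally, the conclusion $R^\star\sim W(k)$ can fail without \eqref{eq:flat}. Let $d\ge2$, and take $L=k$ users of equal weight, so that $W(k)=U$. Add $\mathrm{Lap}(s)$ noise to each coordinate of $f$, with $s=2w_1/\varepsilon=U/d$, and release the positive part. The expected error is $\sum_is(1-\frac12e^{-f_i/s})$. Since $\sum_if_i\le U$, concavity bounds this by $(1-\frac1{2e})U$.

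\section{Numerical Examples}
We evaluate the formulas of Theorem \ref{thm:sharp}(a) on the two collections used in \cite{rt}, with $d=1$ and $U=65$. The geometric collection has $2^i$ users with $2^{6-i}$ samples each, for $0\le i\le6$. The extreme-valued collection has one user with $10$ samples and $100$ users with one sample each. The entries below are values of $E_M$ and of its lower bound, rounded to two decimals.
\begin{center}
\begin{tabular}{c|ccc|ccc}
&\multicolumn{3}{c|}{Geometric}&\multicolumn{3}{c}{Extreme-valued}\\
$\varepsilon$&Lower bound&Prop.~\ref{prop:upper}&$\ERT$&Lower bound&Prop.~\ref{prop:upper}&$\ERT$\\\hline
$0.1$&20.01&20.02&20.02&8.56&8.57&8.57\\
$0.5$&10.26&10.40&10.45&3.79&3.83&3.84\\
$1$&6.27&6.78&6.96&3.16&3.23&3.25\\
$2$&2.56&3.95&4.64&1.63&2.51&2.95
\end{tabular}
\end{center}
At $\varepsilon=0.5$, no private mechanism can improve on Proposition \ref{prop:upper} by more than $1.5\%$ on either collection. For larger $\varepsilon$, the gain over \cite{rt} becomes substantial: at $\varepsilon=8$, the error on the geometric collection falls from $1.16$ to $0.17$.

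\section{Conclusion}
We extended the optimization of the worst-case error in \cite{rt} from clipping strategies with Laplace noise to all user-level private mechanisms. We found the order of the optimal error for all parameters. We also found its leading constant for scalar samples as $\varepsilon\to0$, and for high-dimensional samples under \eqref{eq:flat}.

The leading constant over all mechanisms remains open for fixed $d\ge2$, and for collections that violate \eqref{eq:flat}, where non-additive mechanisms can do better. The constant $C$ produced by our proof of Theorem \ref{thm:sharp}(b) is at least exponential in $1/\xi$, and it would be useful to reduce it.

\begin{thebibliography}{99}
\bibitem{dwork06} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006.
\bibitem{levy} D. Levy, Z. Sun, K. Amin, S. Kale, A. Kulesza, M. Mohri, and A. T. Suresh, ``Learning with user-level privacy,'' in \emph{Proc. NeurIPS}, 2021.
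\bibitem{amin} K. Amin, A. Kulesza, A. Mu\~noz Medina, and S. Vassilvitskii, ``Bounding user contributions: A bias-variance trade-off in differential privacy,'' in \emph{Proc. ICML}, 2019.
\bibitem{liu} Y. Liu, A. T. Suresh, W. Zhu, P. Kairouz, and M. Gruteser, ``Algorithms for bounding contribution for histogram estimation under user-level privacy,'' in \emph{Proc. ICML}, 2023.
\bibitem{epasto} A. Epasto, M. Mahdian, J. Mao, V. Mirrokni, and L. Ren, ``Smoothly bounding user contributions in differential privacy,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{cummings} R. Cummings, V. Feldman, A. McMillan, and K. Talwar, ``Mean estimation with user-level privacy under data heterogeneity,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{kamath} G. Kamath, M. Majid, A. Moitra, A. Mouzakis, and J. Ullman, ``Efficient and optimal learning of discrete distributions with person-level privacy,'' arXiv:2610.31612, 2026.
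\bibitem{lowy} A. Lowy, ``Optimal user-level private stochastic convex optimization and mean estimation with heavy tails,'' arXiv:2611.28460, 2026.
\bibitem{chaudhuri} S. Chaudhuri and T. A. Courtade, ``Private estimation when data and privacy demands are correlated,'' arXiv:2407.11274, 2024.
\bibitem{rt} V. A. Rameshwar and A. Tandon, ``Bounding user contributions for user-level differentially private mean estimation,'' arXiv:2502.04749, 2025.
\bibitem{geng} Q. Geng and P. Viswanath, ``The optimal noise-adding mechanism in differential privacy,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, pp. 925--951, 2016.
\bibitem{kulesza} A. Kulesza, A. T. Suresh, and Y. Wang, ``General staircase mechanisms for optimal differential privacy,'' in \emph{Proc. AISTATS}, 2025, pp. 4564--4572.
\bibitem{hardt} M. Hardt and K. Talwar, ``On the geometry of differential privacy,'' in \emph{Proc. STOC}, 2010.
\bibitem{acharya} J. Acharya, Z. Sun, and H. Zhang, ``Differentially private Assouad, Fano, and Le Cam,'' in \emph{Proc. ALT}, 2021.
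\bibitem{awan} J. Awan and A. Slavkovi\'c, ``Structure and sensitivity in differential privacy: Comparing $K$-norm mechanisms,'' arXiv:1801.09236, 2018.
\bibitem{nikolov} A. Nikolov and H. Tang, ``General Gaussian noise mechanisms and their optimality for unbiased mean estimation,'' in \emph{Proc. ITCS}, 2024.
\bibitem{steinke} T. Steinke and J. Ullman, ``Between pure and approximate differential privacy,'' arXiv:1501.06095, 2015.
\end{thebibliography}

\appendix[Expected Norm of the Staircase Noise]
\begin{proof}[Proof of Lemma \ref{lem:noise}]
For $\gamma>0$, let $Z$ have the symmetric density
\[
p(z)\propto\sum_{j\ge0}e^{-\varepsilon j}\,\mathbf 1\{z\in(j+\gamma)\K\}.
\]
If $z\in(j+\gamma)\K$ and $s\in\K$, then $z+s\in(j+1+\gamma)\K$. Hence $p(z+s)\ge e^{-\varepsilon}p(z)$. The law of $Z$ is a mixture of uniform laws on dilates of $\K$. With $Y$ uniform on $\K$, it follows that
\[
\E\|Z\|=\frac{S_{d+1}(\gamma)}{S_d(\gamma)}\,\E\|Y\|,\qquad S_n(\gamma):=\sum_{j\ge0}e^{-\varepsilon j}(j+\gamma)^n.
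\]
Put $Y_0=-\sum_{i=1}^dY_i$. The norm with unit ball $\K$ takes the value $\max\{\|Y_+\|,\|Y_-\|\}=\frac12\sum_{i=0}^d|Y_i|$ at $Y$, and this value has mean $d/(d+1)$. Permutations of $(Y_0,\ldots,Y_d)$ induce linear bijections of $\K$, so all the $\E|Y_i|$ are equal. Therefore $\E\|Y\|=2d^2/(d+1)^2$.

It remains to choose $\gamma$. Let $q=e^{-\varepsilon/(d+1)}$ and $\kappa=\kappa(\varepsilon)=q/(1-q)$. Since $\int_0^1e^{-\varepsilon\gamma}S_n(\gamma)\,d\gamma=n!/\varepsilon^{n+1}$, some $\gamma\in(0,1]$ satisfies $S_{d+1}(\gamma)/S_d(\gamma)\le(d+1)/\varepsilon$.

Alternatively, take $\gamma=\kappa$. The sequence $a_j=q^j(j+\kappa)$ is non-increasing, because $a_{j+1}/a_j\le q(1+1/\kappa)=1$. Considering $j\le\kappa$ and $j>\kappa$ separately, we get
\[
S_{d+1}(\kappa)-2\kappa S_d(\kappa)=\sum_{j\ge0}q^j(j-\kappa)a_j^d\le a_{\lfloor\kappa\rfloor}^d\sum_{j\ge0}q^j(j-\kappa)=0.
\]
The better of these two choices proves the lemma for $d\ge2$.

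For $d=1$, take $\gamma=q/(1+q)$, as in \cite{geng}. Under the law proportional to $q^{2j}$ on $j\ge0$, both the mean and the standard deviation of $j+\gamma$ equal $q/(1-q^2)$. Thus $S_2(\gamma)/S_1(\gamma)=2q/(1-q^2)=1/\sinh(\varepsilon/2)$, and $\E\|Z\|=\sigma$.
\end{proof}
\end{document}
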